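# Limits of the Two-Parameter Formula for Maximum Regret with Binary Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Ishihara (2023) shows that, with two treatments, binary outcomes, Lipschitz means, and a non-negative kernel, the maximum regret of a kernel plug-in rule is a maximum over two parameters. This study examines how far that reduction extends. With three treatments, one covariate, and the Gaussian kernel, we construct designs of size $n$ on which a bandwidth-independent, 1-Lipschitz parameterization needs $n/4-O(\log n)$ parameters to come within a small fixed constant of the maximum regret. In the same setting, approximating the minimax regret over bandwidths to within a fixed constant is $\Sigma_2^p$-hard. With two treatments and signed weights, one additional parameter per sign change suffices if the covariate is scalar, so four parameters suffice for local linear regression. With two covariates, the maximum regret of the local linear rule has no fully polynomial approximation scheme unless P = NP.

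## 1 Introduction

This study concerns a planner who chooses a treatment for individuals with a given covariate value by comparing kernel regression estimates. Under the minimax regret criterion (Manski, 2004; Stoye, 2009, 2012), she ranks bandwidths by their worst-case regret, which is a maximum over as many unknown means as there are observations. For binary outcomes and Lipschitz means, Ishihara (2023) reduces this maximization to two parameters and obtains a practical bandwidth selector. His theorem covers two treatments and non-negative kernels. We ask whether either restriction can be removed.

The restriction to two treatments cannot be removed, even for one covariate and the Gaussian kernel used in his numerical analysis. With three treatments, a reduction of his type needs a number of parameters proportional to the sample size on some designs. Moreover, minimizing the maximum regret over the scalar bandwidth is hard for the second level of the polynomial hierarchy. Both statements hold even if a small constant error is allowed.

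Whether non-negativity can be removed depends on the number of covariates. With one covariate, we extend the formula to signed weights, adding one parameter for each sign change. With two covariates, computing the maximum regret to inverse-polynomial accuracy is NP-hard for local linear regression and for a broad class of sign-changing kernels, however small the total negative weight is.

With normal outcomes these difficulties do not arise, because a linear estimator is described by its bias and its known variance (Ishihara and Kitagawa, 2021; see also Yata, 2021). For binary outcomes, the closest later work is Ishihara, Sawada, and Yata (2025). They obtain low-dimensional reductions for estimation and testing in regression discontinuity designs, and their estimators also have non-negative weights. The general minimax algorithm of Aradillas Fernández et al. (2025) assumes an oracle for worst-case risk. Our results exhibit standard rules for which no efficient oracle exists unless P = NP.

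In combinatorial optimization, min-max regret problems are known to be $\Sigma_2^p$-hard (Deineko and Woeginger, 2010; Grüne, Orlin, and Wulf, 2026). There the decision is a combinatorial object, whereas here it is a single smoothing parameter. We borrow two ideas: the $\Sigma_2^p$-hardness of finding a gap among subset sums (Eggermont and Woeginger, 2013), and the quadratic formula for the clique number (Motzkin and Straus, 1965). We know of no earlier lower bounds of the present kind for kernel treatment rules.

Section 2 describes the model, Section 3 states the results, and Section 4 gives two small examples. Section 5 concludes. All proofs are in the appendices.

## 2 Settings

The set of treatments is $\{0,1\}$ or $\{0,1,2\}$. Arm $j$ has deterministic covariates $X_{j,1},\dots,X_{j,n_j}\in\mathbb R^d$ and outcomes $Y_{j,i}\sim Ber(p_{j,i})$. All outcomes are independent, and $n=\sum_j n_j$. The target covariate value is $X_{j,0}\equiv0$, where treatment $j$ has mean $p_{j,0}$. For a known $C>0$, the state $\mathbf p$ belongs to
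$$
\mathcal P\equiv\{\mathbf p:\ p_{j,i}\in[0,1],\ |p_{j,i}-p_{j,i'}|\le C\|X_{j,i}-X_{j,i'}\|\text{ for all }j,i,i'\}.
$$
We use freely the fact that such values extend to $C$-Lipschitz functions from $\mathbb R^d$ to $[0,1]$.

A plug-in rule $\hat\delta$ computes $\hat\mu_j=\sum_iw_{j,i}Y_{j,i}$, where $\sum_i w_{j,i}=1$, and selects the largest estimate. Ties go to the largest index. The kernel rule $\hat\delta_\theta$ has $w_{j,i}\propto K(X_{j,i}/\theta)$. The local polynomial rule uses the intercept of the polynomial regression weighted by $K(X_{j,i}/\theta)$. We consider only inputs for which these estimates are well defined. Regret and maximum regret are
$$
R(\mathbf p,\hat\delta)\equiv E_{\mathbf p}\Big[\max_jp_{j,0}-p_{\hat\delta,0}\Big],\qquad \overline R(\theta)\equiv\max_{\mathbf p\in\mathcal P}R(\mathbf p,\hat\delta_\theta).
$$

For two treatments and $K\ge0$, Theorem 1 of Ishihara (2023) states that the maximum is attained with one arm at $p_{j,i}=\min\{p_{j,0}+C\|X_{j,i}\|,1\}$ and the other at $p_{j,i}=\max\{p_{j,0}-C\|X_{j,i}\|,0\}$. These states do not depend on $\theta$. They form two images of $[0,1]^2$ under maps that are 1-Lipschitz in the sup norm, so eight sets of sup-norm diameter $1/2$ cover them.

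In computational statements, the covariates, $C$, and $\theta$ are rational numbers written in binary. The class $\Sigma_2^p$ is NP with an NP oracle. Deciding whether a Boolean formula $\varphi(x,y)$ admits an $x$ for which $\varphi(x,\cdot)$ is unsatisfiable is complete for this class (Stockmeyer, 1976).

## 3 Main Results

### 3.1 Three treatments

**Assumption 1.** *There are three treatments, $d=1$, and $\hat\delta_\theta$ is the kernel rule with $K(u)=e^{-u^2/2}$.*

Below, $c>0$ is an absolute constant defined in Appendix 1. The first theorem involves no complexity assumption.

**Theorem 1.** *Under Assumption 1, for infinitely many $n$ there are a design of size $n$ and a constant $C$ with the following properties.*

*(i) Suppose that $\mathcal P^*\subset\mathcal P$ satisfies*
$$
\sup_{\mathbf p\in\mathcal P^*}R(\mathbf p,\hat\delta_\theta)>\overline R(\theta)-c/2\quad\text{for all }\theta>0.
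$$
*Then at least $2^{n/4-O(\log n)}$ sets of sup-norm diameter $1/2$ are needed to cover $\mathcal P^*$. In particular, if $\mathcal P^*$ is the image of $[0,1]^k$ under a map that is $A$-Lipschitz in the sup norm, with $A\ge1$, then*
$$
k\ \ge\ \frac{n/4-O(\log n)}{\log_2\lceil2A\rceil}.
$$

*(ii) There is an increasing sequence of $2^{n/4-O(1)}$ bandwidths along which $\overline R$ alternately rises and falls by at least $c$.*

The whole state has only $n+3$ coordinates, so the linear order in (i) is sharp. The next theorem applies to arbitrary algorithms, including those that search different states at different bandwidths.

**Theorem 2.** *Under Assumption 1, with the design and $C$ as input, the following hold.*

*(i) Given $\theta$, computing $\overline R(\theta)$ with error less than $c/2$ is NP-hard.*

*(ii) Computing $\inf_\theta\overline R(\theta)$ with error less than $c/2$ is $\Sigma_2^p$-hard.*

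*(iii) If a polynomial-time algorithm always finds $\theta$ with $\overline R(\theta)<\inf_{\theta'}\overline R(\theta')+c$, then $\mathrm P=\mathrm{NP}$. If it does so using an NP oracle, then $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$.*

*The infima may be taken over real or rational bandwidths.*

**Remark 1.** These bounds have no counterpart for normal outcomes with known variances and unbounded Lipschitz means. There $\hat\mu_j\sim N(p_{j,0}+\beta_j,s_j^2)$, where $s_j$ is known and the bias $\beta_j$ ranges over an interval computed by linear programming. Two mean differences and three biases therefore determine the regret.

**Remark 2.** A factor-two approximation survives. Let $R_2$ be the largest maximum regret among the three pairwise comparisons, each computed by the two-parameter formula. Then $R_2\le\overline R(\theta)\le2R_2$. For the lower bound, set all means of the third arm to zero. For the upper bound, note that an inferior treatment is chosen only if it beats the best one in a pairwise comparison.

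### 3.2 Two treatments and signed weights

Suppose that $d=1$ and that observations in the same arm with the same covariate have the same weight. Discard observations of weight zero and sort each arm by covariate. Let $\sigma$ be the total number of sign changes in the two sequences of weights.

Let $T_j$ consist of $0$ and the midpoints of those pairs of consecutive covariates in arm $j$ whose weights have opposite signs. Let $\mathcal V$ be the set of vectors $v=(v_{j,z})_{j\in\{0,1\},\,z\in T_j}$ with entries in $[0,1]$ and $|v_{j,z}-v_{j,z'}|\le C|z-z'|$. Define $\tilde{\mathbf p}(v)$ by $\tilde p_{j,0}=v_{j,0}$ and
$$
\tilde p_{j,i}=\begin{cases}\min\big\{1,\ \min_{z\in T_j}(v_{j,z}+C|X_{j,i}-z|)\big\}&\text{if }(2j-1)w_{j,i}>0,\\[2pt] \max\big\{0,\ \max_{z\in T_j}(v_{j,z}-C|X_{j,i}-z|)\big\}&\text{if }(2j-1)w_{j,i}<0.\end{cases}
$$

**Theorem 3.** *With two treatments, $d=1$, and weights as above,*
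$$
\max_{\mathbf p\in\mathcal P}R(\mathbf p,\hat\delta)=\max_{v\in\mathcal V}\ (v_{0,0}-v_{1,0})\,E_{\tilde{\mathbf p}(v)}[\hat\delta],
$$
*where $v$ has at most $\sigma+2$ coordinates. For fixed $\sigma$ and rational weights, a randomized algorithm computes this value to within $\varepsilon$, with probability at least $2/3$, in time polynomial in the input length and $1/\varepsilon$.*

The case $\sigma=0$ recovers Ishihara's reduction. Local polynomial weights of degree $k$ equal $K(X_{j,i}/\theta)$ times a polynomial of degree at most $k$ in $X_{j,i}$. Hence $2k+2$ parameters suffice when $K\ge0$.

**Assumption 2.** *There are two treatments, $d=2$, and the rule is one of the following, for a fixed kernel $K$.*

*(a) The kernel rule, where $K$ is even, continuous, and computable to a given number of digits in polynomial time. In addition, $K(0)>0$, and $K$ is continuously differentiable near a point $u^*$ with $K(u^*)=0$ and $\nabla K(u^*)\ne0$.*

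*(b) The local linear rule, where $K\ge0$ is positive and Lipschitz near the origin.*

An example for (a) is the fourth-order kernel $(2-\|u\|^2/2)e^{-\|u\|^2/2}$.

**Theorem 4.** *Under Assumption 2, unless $\mathrm P=\mathrm{NP}$, no algorithm computes $\overline R(\theta)$ to within $\varepsilon$ in time polynomial in the input length and $1/\varepsilon$. No bounded-error randomized algorithm does so unless $\mathrm{NP}\subset\mathrm{BPP}$. This remains true if the total absolute value of the negative weights is bounded by any fixed positive number.*

**Remark 3.** All our lower bounds are worst-case statements over designs. The constant $c$ is small, and we have not computed it. The three-treatment designs use a large $C$ and covariates with polynomially many digits. Theorem 4 does not exclude a polynomial-time algorithm for each fixed $\varepsilon$.

## 4 Examples

Seven observations show why a third treatment matters. Give each arm one observation near the target. Give arms 0 and 2 one distant observation each, with weight $0.35$ relative to the near one. Give arm 1 two distant observations, on opposite sides of the target, each with relative weight $0.3$. For large $C$, the distant means are unrestricted.

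With the near observations placed as in Appendix 1, nature makes treatment 0 the best and treatment 2 the worst. It wants arm 1 to beat arm 0 but lose to arm 2. Setting exactly one distant outcome of arm 1 to one achieves both, because $0.3/1.6<0.35/1.35$. Setting both outcomes to one, or both to zero, spoils one of the comparisons, because $0.6/1.6>0.35/1.35$. By Lemma 2, every state with arm 1 at its upper or lower envelope then falls short of the maximum regret by at least $c$. In general, nature must pack the distant weights of arm 1 into two bins.

For signed weights, take two treatments, $C\le1/4$, and $N$ observations at each of $X=1$ and $X=2$ in both arms. The local linear estimate is $2\bar Y(1)-\bar Y(2)$, whose bias is at most $2C$ in absolute value. At $x=0,1,2$, take treated means $(0,C,0)$ and control means $(q,q-C,q)$ with $q\uparrow4C$. These show that the maximum regret tends to $4C$ as $N\to\infty$. At the states in the two-parameter formula, bias arises only from truncation to $[0,1]$. It affects at most one arm and its largest value is $C$. That formula therefore tends to $C$, one quarter of the true value.

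## 5 Conclusion

The two-parameter formula extends to signed weights on the line, with one more parameter per sign change. It has no tractable general extension to three treatments, or to signed weights in the plane, unless P = NP. It remains open whether regular designs, such as equally spaced covariates, admit a low-dimensional reduction for three treatments.

## Appendix 1: Proofs of Theorems 1 and 2

Lemma 2 below provides a rational $\alpha\in(0,1/10)$. Put
$$
V\equiv\frac{25}{64}+\frac{249\alpha}{128},\qquad c\equiv\frac{\alpha}{32}.
$$

**The design.** Let integers $q_1,\dots,q_m,T$ and $r\ge0$ be given. For $I\subset\{1,\dots,m\}$, put $\nu(I)\equiv\sum_{i\in I}q_i-T$. Write $Q=\sum_iq_i$ and set
$$
\kappa=2^{r+4},\qquad L=\max\Big\{2\big(\textstyle\sum_i|q_i|+|T|+2\big),\,24\kappa\Big\},\qquad M=\kappa L,
$$
$$
N=m+5,\qquad \eta=\frac1{18N},\qquad \Lambda=40L^2\lceil\log_2(2880N^2L^2)\rceil .
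$$
Arm $j$ has one *near* observation at $(j+1)\alpha/C$. It also has *far* observations with the following integer labels, so that $n=4m+23$.

| Arm | Far observations | Labels (the remaining labels are $0$) |
|---|---|---|
| 0 | $N$ | $Q-T+2,\ L,\ -L$ |
| 1 | $2N$ | $q_1,\dots,q_m,\ M+10,\ -M$ |
| 2 | $N$ | $T+2,\ L,\ -L,\ M+10,\ -M$ |

Place the far observations at distinct rational points $X\ge2$. For label $y$, require $\Lambda-X^2\in[y,y+\eta/2]$ in arms 0 and 2, and $\Lambda-X^2\in[y-\eta,y-\eta/2]$ in arm 1. Choose an integer $C$ such that $C^{-2}\le\eta/2$ and observations in the same arm are at least $1/C$ apart. All this takes polynomial time. The far means are unrestricted, and the near mean of arm $j$ need only be within $(j+1)\alpha$ of $p_{j,0}$.

Put $t=1/(2\theta^2)$. The *mass* of a far observation is its kernel value divided by that of the near observation in its arm. It equals $e^{-t(\Lambda-y')}$, where $y'\in[y,y+\eta]$ in arms 0 and 2 and $y'\in[y-\eta,y]$ in arm 1. Let $W_j$ be the total mass of arm $j$, $F_j$ the mass of its far successes, and $Z_j$ its near outcome. Then
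$$
\hat\mu_j=\frac{Z_j+F_j}{1+W_j}.\tag{A.1}
$$

Define
$$
f(y)=\frac{e^{ty}-1}{t},\qquad g=f(M+10)+f(-M),\qquad\lambda=f(L)+f(-L).
$$
We always have $f(y)\ge y$ and $f(y)+f(-y)\ge ty^2$. If $t|y|\le1$, then also $f(y)\le y+ty^2$. Since $t\le12/L^2$ implies $t(M+11)\le1$, it follows that
$$
\lambda\ge tL^2,\qquad g\ge10+tM^2,\qquad\text{and}\qquad g\le10+5tM^2\ \text{ if }t\le12/L^2.\tag{A.2}
$$
Call $t$ *central* if $1/(40L^2)\le t\le1/(2L^2)$. The function $g$ is continuous and strictly increasing in $t$. By (A.2), it takes every value in $[\kappa^2/4,\kappa^2/2]$ at some central $t$.

**Lemma 1.** *Put $D(I)=\min\{|\nu(I)|,|\nu(I)-g|\}$.*

*(a) For every $\theta>0$, if $D(I)<2+3\lambda/4$ for some $I$, then $\overline R(\theta)\ge V$.*

*(b) Let $t$ be central, and let $I$ be the set of indices $i$ for which the observation assigned to $q_i$ is a success. At every state, the regret conditional on the far outcomes is at most $V-c$ unless $D(I)<5$.*

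**Proof of Theorem 1.** Take $m=2r+3$, $q_i=20\cdot2^{i-1}$, and $T=-10$. Then $\nu$ is a bijection onto $\{10,30,\dots,20\cdot2^m-10\}$, and $[\kappa^2/4,\kappa^2/2]=[8\cdot2^m,16\cdot2^m]$.

By Lemma 1, $\overline R\ge V$ when $g$ is a value of $\nu$, and $\overline R\le V-c$ when $t$ is central and $g$ is a multiple of 20. This proves (ii).

For (i), consider the $2^{m-O(1)}$ sets $I$ with $\nu(I)\in[\kappa^2/4,\kappa^2/2]$. For each, choose the central $t$ with $g=\nu(I)$, and a state $\mathbf p^I\in\mathcal P^*$ whose regret there exceeds $V-c/2$. At this $t$, only the set $I$ has $D<5$. Since regret is at most one, Lemma 1(b) implies that the success set equals $I$ with probability greater than $c/2$. Let $p_i^I$ be the mean of the observation assigned to $q_i$. Then $\prod_i(1-|p_i^I-1\{i\in I\}|)>c/2$, and hence
$$
\sum_{i=1}^m|p_i^I-1\{i\in I\}|\le\log(2/c).
$$

Suppose that $\|\mathbf p^I-\mathbf p^{I'}\|_\infty\le1/2$. Each index in the symmetric difference $I\triangle I'$ contributes at least $1/2$ to the two sums together, so $|I\triangle I'|\le4\log(2/c)$. A set of diameter $1/2$ therefore contains $\mathbf p^I$ for at most $(m+1)^{4\log(2/c)}$ sets $I$. This gives the covering bound. Finally, an $A$-Lipschitz image of $[0,1]^k$ is covered by $\lceil2A\rceil^k$ sets of diameter at most $1/2$. ∎

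**Proof of Theorem 2.** Let $\varphi(x,y)$ be a formula, and identify $x\in\{0,1\}^r$ with an integer in $[0,2^r)$. Call $x$ a *solution* if $\varphi(x,\cdot)$ is unsatisfiable. Put $G=70\kappa^2$ and $b_x=\kappa^2/4+20x\le\kappa^2/2$. Let $\mathcal Z$ be the set of integers in $[10,G]$ that remain after deleting $[b_x-9,b_x+9]$ for every solution $x$.

We first construct $q_1,\dots,q_m,T$ in polynomial time so that
$$
\{\nu(I):I\subset\{1,\dots,m\}\}\cap[-G,G]=\mathcal Z.\tag{A.3}
$$
A non-negative integer $u$ belongs to $\mathcal Z$ exactly when a polynomial-size circuit accepts $(u,y)$ for some $y$. Introduce 0–1 variables for the bits of $u$, for $y$, and for the gates. A NAND gate with inputs $z,z'$ and output $o$ is expressed by $z+z'+2o-s=2$, with a new 0–1 variable $s$. Acceptance thus becomes a system of integer affine equations $E_1=\dots=E_k=0$.

Take an integer $B>G+\max u+\sum_l\max|E_l|$. The affine form $u+\sum_{l=1}^kB^lE_l$ equals $u$ if all equations hold, and exceeds $G$ in absolute value otherwise. Writing it as $\sum_iq_iz_i-T$ gives (A.3). Build the design from these integers.

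Suppose that $x$ is a solution. There is a rational $\theta$, computable by bisection, with $t$ central and $|g-b_x|\le4$. By (A.3), no $I$ has $D(I)<5$. Hence $\overline R(\theta)\le V-c$.

Conversely, suppose that $\overline R(\theta)<V$ for some $\theta>0$. Since $10\in\mathcal Z$, Lemma 1(a) gives $\lambda<12$. By (A.2), $t<12/L^2$ and $10\le g\le G-2$. Applying Lemma 1(a) again, no integer at distance less than 2 from $g$ belongs to $\mathcal Z$. Any such integer in $[10,G]$ lies in a deleted interval and identifies a solution $x$. If $\theta$ is rational, this $x$ is computable in polynomial time.

Thus $\inf_\theta\overline R\le V-c$ if a solution exists, and $\inf_\theta\overline R\ge V$ otherwise. This proves (ii). For (i), take $r=0$ and the bandwidth with $|g-b_0|\le4$.

For (iii), the returned bandwidth yields a solution whenever one exists. An NP oracle can check the candidate, so $\Sigma_2^p\subset\mathrm P^{\mathrm{NP}}$. For $\varphi=\neg\psi(x)$, no oracle is needed for the check, and the procedure decides whether $\psi$ is satisfiable. ∎

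**Proof of Lemma 1.** Call $e^{-t(\Lambda-y)}$ the *nominal* mass of label $y$. In units of $te^{-t\Lambda}$, it equals $1/t+f(y)$. The nominal totals of arms 0, 1, and 2 are therefore
$$
\frac Nt+\lambda+f(Q-T+2),\qquad \frac{2N}t+g+\sum_if(q_i),\qquad \frac Nt+g+\lambda+f(T+2).\tag{A.4}
$$
The power series of $f(y)-y$ has non-negative coefficients and starts at degree two. Hence
$$
0\le\sum_i(f(y_i)-y_i)\le f(L/2)-L/2\le\lambda/4\quad\text{whenever }\sum_i|y_i|\le L/2.\tag{A.5}
$$

(a) We choose a set of exactly $N$ far observations in arm 1. Include those indexed by $I$. If $|\nu(I)|<2+3\lambda/4$, also include the labels $M+10$ and $-M$. Fill up with the additional zero labels.

By (A.4) and (A.5), the nominal mass of this set is less than the nominal total of arm 2, and that of its complement is less than the nominal total of arm 0. The direction of rounding preserves these inequalities for actual masses.

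Give mean one to the chosen observations and to all far observations of arm 2. Give mean zero to all other far observations. Then $F_1<W_2$ and $W_1-F_1<W_0$, so
$$
\frac{F_1}{1+W_1}<\frac{W_2}{1+W_2},\qquad\frac{W_1-F_1}{1+W_1}<\frac{W_0}{1+W_0}.
$$
By (A.1), treatment 2 is chosen if $Z_2=1$ or if all near outcomes are zero. Treatment 0 is not chosen if $Z_1=1$. Take near means $(1-\alpha,\,1/2,\,3/8)$ and target means $(1,\,1/2-2\alpha,\,3/8-3\alpha)$. The regret is at least
$$
\Big(\frac58+3\alpha\Big)\Big(\frac38+\frac{5\alpha}{16}\Big)+\Big(\frac12+2\alpha\Big)\frac5{16}\ \ge\ V.
$$

(b) For central $t$, we have $\lambda\le1$, $W_j\le6Ne^{-t\Lambda}$, and $e^{-t\Lambda}\le t/(72N^2)$. In particular, $W_j<1$, so $\hat\mu_j>1/2$ exactly when $Z_j=1$. Given the far outcomes, the rule is therefore a priority rule in the sense of Lemma 2. By that lemma, it suffices to show that the priority rule $(2,1,0;2)$ forces $D(I)<5$.

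Under this rule, arm 2 beats arm 1 when all near outcomes are zero, and arm 1 beats arm 0 when $Z_0=Z_1=1$. By (A.1),
$$
F_1\le W_2+W_1W_2,\qquad W_1-F_1\le W_0+W_1W_0.
$$
Each product is at most half a unit. Each actual mass is within $3\eta$ units of its nominal mass, and each inequality involves at most $3N$ masses outside the product. Hence $F_1\le W_2+1$ and $W_1-F_1\le W_0+1$ hold for nominal masses in these units.

Let $k$ be the number of far successes in arm 1. Let $\chi$ be the sum of $f(y)$ over the successes among the two labels $M+10$ and $-M$. Then (A.4) and (A.5) give
$$
\Big|\frac{k-N}t+\nu(I)+\chi-g\Big|\le4.5.
$$
Here $|\nu(I)|\le L/2$, $|\chi-g|\le4M$, and $1/t\ge48M$, so $k=N$. If exactly one of the two labels were a success, we would have $|\chi-g|\ge M/2\ge8L$, which is impossible. Thus $\chi\in\{0,g\}$ and $D(I)<5$. ∎

**Lemma 2.** *Let $Z_j\sim Ber(\pi_j)$, $j=0,1,2$, be independent, with $|\pi_j-p_{j,0}|\le(j+1)\alpha$. For a permutation $(x,y,z)$ of the treatments, the priority rule $(x,y,z;\ell)$ selects the first treatment in this order whose outcome is one, and selects $\ell$ if there is none. For all sufficiently small $\alpha>0$, every priority rule other than $(2,1,0;2)$ has maximum regret at most $25/64+245\alpha/128=V-c$.*

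**Proof.** First let $\alpha=0$, and write the sorted means as $1-u\le1-v\le1-h$. The regret is at most that of the rule which selects the worst treatment among those with the largest outcome. That regret is
$$
U=(u-h)(1-u+uvh)+(v-h)u(1-v)=\frac{25}{64}-\Big(u-\frac58\Big)^2-u\beta^2+hP-uvh^2,
$$
where $\beta=v-1/2$ and
$$
P=uv(1+u)-1=u(1+u)\beta-\tfrac12(1-u)(2+u).
$$
If $P\le0$, then $U\le25/64$, with equality only at $(u,v,h)=(5/8,1/2,0)$. If $P>0$, then $0<\beta\le1/2$ and $hP-uvh^2\le P^2/(4uv)$. There are two cases.

- If $u\ge5/6$, then $P\le2u\beta$, so $P^2/(4uv)-u\beta^2\le2\beta^2(1/2-\beta)\le1/27<(u-5/8)^2$.
- If $u<5/6$, then $P\le2\beta(u^2+u-1)<2\beta u\sqrt v$, because $u+1-1/u<19/30<\sqrt{1/2}$. Hence $P^2/(4uv)<u\beta^2$.

In both cases $U<25/64$. At the means $(3/8,1/2,1)$, a priority rule attains $U$ exactly when it orders the treatments from worst to best. Hence the rule $(x,y,z;\ell)$ has the unique worst state $(\pi_x,\pi_y,\pi_z)=(3/8,1/2,1)$.

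As $\alpha\to0$, its worst states converge to this point by compactness, so $z$ is eventually the best treatment. At such a state, put $u=1-\pi_x$, $v=1-\pi_y$, and $h=1-p_{z,0}$. The regret is at most
$$
\Delta_x(1-u)+\Delta_yu(1-v)+\Delta_\ell\,uv\,(h+(z+1)\alpha),
$$
where $\Delta_x=u-h+(x+1)\alpha$, $\Delta_y=v-h+(y+1)\alpha$, and $\Delta_z=0$.

Regard this bound as a polynomial in $\alpha$ with bounded coefficients. Its constant term is at most $U\le25/64$. Its linear coefficient converges to
$$
\frac{48(x+1)+40(y+1)+b\,(z+1)}{128},\qquad b=25,\,20,\,0\ \text{ for }\ \ell=x,\,y,\,z.
$$
This equals $249/128$ for $(2,1,0;2)$ and is at most $244/128$ for the other seventeen rules. ∎

## Appendix 2: Proofs of Theorems 3 and 4

With two treatments, replacing every $Y$ by $1-Y$ reverses the sign of $\hat\mu_1-\hat\mu_0$, and $\mathbf p\mapsto1-\mathbf p$ preserves $\mathcal P$. Since ties go to treatment 1,
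$$
\max_{\mathbf p\in\mathcal P}R(\mathbf p,\hat\delta)=\max_{\mathbf p\in\mathcal P}\,(p_{0,0}-p_{1,0})E_{\mathbf p}[\hat\delta].\tag{A.6}
$$

**Proof of Theorem 3.** The two envelopes defining $\tilde{\mathbf p}(v)$ are $C$-Lipschitz and agree on $T_j$. On each component of $\mathbb R\setminus T_j$, the weights of arm $j$ have a single sign. Pasting the appropriate envelopes therefore gives a $C$-Lipschitz function, so $\tilde{\mathbf p}(v)\in\mathcal P$.

Conversely, extend any state $\mathbf p$ to Lipschitz functions, and let $v$ record their values on $T_0$ and $T_1$. Each function lies between its two envelopes. The rule is non-decreasing in $Y_{j,i}$ if $(2j-1)w_{j,i}>0$ and non-increasing otherwise. Changing one mean at a time, as in Lemma 1 of Ishihara (2023), gives $E_{\mathbf p}[\hat\delta]\le E_{\tilde{\mathbf p}(v)}[\hat\delta]$. The formula follows from (A.6).

The objective is $(n+2)$-Lipschitz in $v$ for the sup norm. The map $v_{j,z}\mapsto\min_{z'}(v_{j,z'}+C|z-z'|)$ is a 1-Lipschitz retraction of the unit cube onto $\mathcal V$. Apply it to a grid of mesh $\varepsilon/(2n+4)$, and estimate each value to within $\varepsilon/2$ by simulation. By Hoeffding's inequality and a union bound, polynomially many draws suffice. ∎

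**Proof of Theorem 4.** We reduce from computing the clique number $\omega$ of a graph with vertices $1,\dots,m$ and edge set $\mathcal E$, which is NP-hard (Karp, 1972). By adding isolated vertices, we may assume that $m$ is even and large. The theorem of Motzkin and Straus (1965) states that
$$
\max\Big\{\sum_{\{i,j\}\in\mathcal E}\pi_i\pi_j:\ \pi\ge0,\ \sum_{j=1}^m\pi_j=s\Big\}=\frac{s^2}2\Big(1-\frac1\omega\Big).\tag{A.7}
$$
The maximum is attained by spreading $s$ equally over a largest clique.

*Step 1: Scores.* Form a list of blocks. It contains every edge $\{i,j\}$, every multiset $\{j,j\}$, and enough singletons $\{j\}$ that each vertex occurs $m+1$ times in total. Number the blocks $2,\dots,H-1$, so that $m^2/2\le H\le2m^2$.

For each occurrence of $j$ in block $b$, give vertex $j$ two observations with scores $b$ and $-b$. Also give it two observations with score $-H$ and $2H$ observations with score $1$. The scores at each vertex sum to zero, and $h\equiv m+3$ of them are negative.

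Let the outcomes at vertex $j$ have mean $\pi_j$, let $s=\sum_{j=1}^m\pi_j$, and let $S$ be the total score of the successes. Then $S$ is an integer, $ES=0$, and $|S|\le m^5$. Since $ES_+=ES_-\le m^5P(S<0)$,
$$
P(S\ge1)\le\frac1{1+m^{-5}},\qquad\sum_{j=1}^m\pi_j(1-\pi_j)\le ES^2\le2m^{10}P(S<0).\tag{A.8}
$$

We next show that, for $s\le8m^{-8}$,
$$
P(S\ge0)=1-hs+\frac{h^2+(h-2)^2}2s^2+\sum_{\{i,j\}\in\mathcal E}\pi_i\pi_j+O(m^6s^3).\tag{A.9}
$$
Expand the probability as a multilinear polynomial in the means of the individual observations. Coefficients of degree $k$ are at most $2^k$ in absolute value, and the means sum to $O(m^2s)$. This gives the remainder. The linear part is $-hs$.

A pair of observations has coefficient one if both scores are negative, or if the scores have opposite signs and a non-negative sum. Every other pair has coefficient zero. Pairs of the first type contribute $(h^2s^2-h\sum_j\pi_j^2)/2$. Let $y_b$ be the sum of $\pi_j$ over block $b$. Pairs of the second type contribute
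$$
\sum_{b\le b'}y_by_{b'}=\frac12\Big((h-2)^2s^2+h\sum_j\pi_j^2+2\sum_{\{i,j\}\in\mathcal E}\pi_i\pi_j\Big).
$$
Adding the two contributions proves (A.9).

*Step 2: An ideal design.* Put $C=1$ and
$$
a=m^{-20},\quad\xi=m^{-22},\quad\zeta=m^{-11}a,\quad\gamma=(h+\xi)a,\quad\delta=m^{-80},\quad N=m^{240}.
$$
Let $x_0,\dots,x_m\in\mathbb R^2$ satisfy the following conditions, for a constant $\beta>0$:

- $\|x_j\|\le(1-\beta)a$ for all $j$;
- the points $0,x_1,\dots,x_m$ are at least $\xi$ apart;
- $\|x_j-x_0\|\ge\max\{\|x_0\|,\xi\}$ for $j\ge1$.

The treated arm has $N$ observations of weight $(1-m\gamma)/N$ at $x_0$. At each $x_j$, $j\ge1$, it has $N$ observations of weight $\gamma/N$, together with the scored observations of vertex $j$, weighted by $\zeta$ times their scores. The control arm has $N$ observations of weight $1/N$ at distance $a_0\equiv a-(1-m\gamma)\|x_0\|$ from the origin. The negative weights total at most $\zeta m^5$ in absolute value, which tends to zero.

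We claim that any design whose locations and weights are each within $m^{-400}$ of these has maximum regret
$$
a+\frac{a\xi^2}{8m+14+2/\omega}+O(\delta).\tag{A.10}
$$
The main terms for different values of $\omega$ differ by at least a constant times $m^{-68}$. Accuracy $\varepsilon=m^{-70}$ therefore determines $\omega$. It remains to prove (A.10) and to realize such a design.

*Step 3: Proof of (A.10).* Extend a state to Lipschitz functions. Let $\pi_j$ be the treated mean at $x_j$, and let $q$ be the average control mean at the ideal locations. Couple the outcomes at the actual and ideal locations, and apply Chebyshev's inequality to the unscored observations. Since $n=O(m^{241})$, outside an event of probability $O(\delta)$ we have
$$
\big|\hat\mu_1-\hat\mu_0-\{(1-m\gamma)\pi_0+\gamma s+\zeta S-q\}\big|\le\delta.\tag{A.11}
$$
Also, for $s\le8m^{-8}$, (A.9) gives
$$
\frac{a+\gamma s}{a}P(S\ge0)=1+\xi s-(2m+4)s^2+\sum_{\{i,j\}\in\mathcal E}\pi_i\pi_j+O(m^6s^3+m\xi s^2).\tag{A.12}
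$$

For the lower bound, set $p_{1,0}=0$ and $\pi_0=\|x_0\|$. Spread $s=\xi/(4m+7+1/\omega)$ equally over a largest clique. Give the controls the common mean $q=(1-m\gamma)\pi_0+\gamma s-\delta\ge0$, and set $p_{0,0}=q+a_0=a+\gamma s-\delta$. The conditions in Step 2 make this state feasible. By (A.11), its regret is at least $(a+\gamma s)P(S\ge0)-O(\delta)$, which by (A.12) equals (A.10).

For the upper bound, use (A.6) and take any state with $p_{0,0}\ge p_{1,0}$. Let $k$ be the least integer with $(1-m\gamma)\pi_0+\gamma s+\zeta k\ge q-\delta$, and put $\Delta=p_{0,0}-p_{1,0}-\delta$. By (A.11), the regret is at most $\Delta P(S\ge k)+O(\delta)$. Since $p_{0,0}\le q+a_0$ and $\pi_0\le p_{1,0}+\|x_0\|$,
$$
\Delta\le a+\zeta k+\gamma\sum_{j=1}^m(\pi_j-p_{1,0})\le a+\zeta k+\min\{\gamma s,\ 2m^2a^2\}.\tag{A.13}
$$

We may assume that $\Delta P(S\ge k)>a$. This excludes $k\le-1$, because $\zeta>2m^2a^2$. It also excludes $k\ge1$: we would need $k\le m^5$, so $\Delta\le a(1+m^{-6}+2m^{-18})$, contrary to the first bound in (A.8). Hence $k=0$, and (A.13) gives $P(S<0)<2m^2a$.

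By (A.8), $\sum_j\pi_j(1-\pi_j)\le4m^{-8}$. The $\pi_j$ differ from each other by at most $2a$, so either $s\le8m^{-8}$ or $\sum_{j=1}^m(1-\pi_j)\le8m^{-8}$.

Suppose that the second alternative holds. Since $\Delta>a$, we have $p_{1,0}<1-a$, so $1-\pi_j\ge\beta a$ for every $j$. If the only failure among the scored observations has score 1, then $S=-1$. The expected number of failures is $O(m^{-6})$, so this event has probability at least $2Hm\cdot\beta a/2\ge\beta m^3a/2$. This contradicts $P(S<0)<2m^2a$.

Thus $s\le8m^{-8}$. By (A.7), (A.12), and (A.13),
$$
\frac{\Delta P(S\ge0)}a\le1+\xi s-\Big(2m+\frac72+\frac1{2\omega}\Big)s^2+O(m^6s^3+m\xi s^2).
$$
The remainder is $O(m^{-2}s^2)$ and the left side exceeds one, so $s\le\xi$. The remainder is then $O(m^{-60})=O(\delta/a)$. Maximizing the quadratic proves (A.10).

*Step 4: Realization under Assumption 2(a).* Choose a small $\rho>0$ such that $K>0$ on the ball of radius $4\rho$ about the origin. By the implicit function theorem, $K$ has zeros $u_1,\dots,u_m$ within $\rho/2$ of $u^*$ that are at least a constant times $1/m$ apart. Put $u_0=-u_1$, which is also a zero. Fix a rational $B\in(\|u^*\|+\rho,\|u^*\|+2\rho)$, and set $\theta=a/B$ and $x_j=\theta u_j$. The conditions in Step 2 hold.

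Place all controls at one point at distance $a_0$ from the origin. The kernel is positive there because $a_0/\theta<4\rho$, so they have equal weights.

For a treated observation with ideal weight $w$, move its scaled location $u_j$ along a coordinate in which the derivative of $K$ does not vanish, until $K$ equals $m^{-401}w$. The displacement is $O(m^{-401})$, and the normalized weight is $w$. Bisection gives rational locations with the required accuracy in polynomial time.

*Step 5: Realization under Assumption 2(b).* Take $x_0=0$, and let $x_1,\dots,x_m$ be the points $(\pm ia/m,0)$, $i=1,\dots,m/2$. Divide the controls equally among $(\pm a,0)$ and $(0,\pm a)$. Their least squares intercept weights are $1/N$.

Let $w_i$ be the ideal treated weights. They sum to one and are orthogonal to the first coordinate. Give treated observation $i$ the second coordinate
$$
z_i=m^{-401}\Big(w_i-\sum_lw_l^2\Big).
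$$
Then $\sum_iw_iz_i=0$, and $w$ is an affine function of $z$. The design matrix has full rank, so these properties identify $w$ as the vector of least squares intercept weights.

Finally, all kernel values are $K(0)(1+O(1/\theta))$. The two unweighted Gram matrices are non-singular, with rational entries of $O(\log m)$ bits. Taking $\theta$ to be a sufficiently large power of $m$ therefore brings the local linear weights within $m^{-400}$ of the ideal weights. ∎

## References

Aradillas Fernández, A., J. Blanchet, J. L. Montiel Olea, C. Qiu, J. Stoye, and L. Tan (2025): "Epsilon-Minimax and Epsilon-Maximin Solutions of Statistical Decision Problems," arXiv:2509.08107.

Deineko, V. G., and G. J. Woeginger (2010): "Pinpointing the Complexity of the Interval Min-Max Regret Knapsack Problem," *Discrete Optimization*, 7, 191–196.

Eggermont, C., and G. J. Woeginger (2013): "Motion Planning with Pulley, Rope, and Baskets," *Theory of Computing Systems*, 53, 569–582.

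Grüne, C., J. B. Orlin, and L. Wulf (2026): "Linear Objective Problems: A Complexity Framework for Bilevel Optimization," arXiv:2611.11375.

Ishihara, T. (2023): "Bandwidth Selection for Treatment Choice with Binary Outcomes," arXiv:2308.14375.

Ishihara, T., and T. Kitagawa (2021): "Evidence Aggregation for Treatment Choice," arXiv:2108.06473.

Ishihara, T., M. Sawada, and K. Yata (2025): "Optimal Estimation for Regression Discontinuity Design with Binary Outcomes," arXiv:2509.18857.

Karp, R. M. (1972): "Reducibility among Combinatorial Problems," in *Complexity of Computer Computations*, Plenum, 85–103.

Manski, C. F. (2004): "Statistical Treatment Rules for Heterogeneous Populations," *Econometrica*, 72, 1221–1246.

Motzkin, T. S., and E. G. Straus (1965): "Maxima for Graphs and a New Proof of a Theorem of Turán," *Canadian Journal of Mathematics*, 17, 533–540.

Stockmeyer, L. J. (1976): "The Polynomial-Time Hierarchy," *Theoretical Computer Science*, 3, 1–22.

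Stoye, J. (2009): "Minimax Regret Treatment Choice with Finite Samples," *Journal of Econometrics*, 151, 70–81.

Stoye, J. (2012): "Minimax Regret Treatment Choice with Covariates or with Limited Validity of Experiments," *Journal of Econometrics*, 166, 138–156.

Yata, K. (2021): "Optimal Decision Rules Under Partial Identification," arXiv:2111.04926.
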